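# Confident Iterative Learning and $\Sigma^0_3$ Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confident iterative learner remembers only its last hypothesis and converges on every input. Doskoč showed that a decidable, subset-closed class of finite sets has such a learner exactly when it has no infinite ascending chain. We determine the complexity of the general classification problem, for learners without computational restrictions. First, we show that a countable class is learnable exactly when a certain player wins an infinite game on its members. Conversely, we turn every $\Sigma^0_3$ game into a class of finite sets. Thus, learnability is $\Game\Sigma^0_3$-complete, already for decidable classes of finite sets.
Next, we show that the optimal ordinal mind change bounds of these classes have as their supremum the closure ordinal of monotone $\Game\Sigma^0_3$ induction. This holds even for classes which need only two mind changes with full memory. Lastly, we prove that the resulting dichotomy between learners and adversaries is equivalent to $\Sigma^0_3$ determinacy over $\mathsf{ACA}_0$. In particular, it is not provable in $\Delta^1_3\text{-}\mathsf{CA}_0$.

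**Keywords:** Inductive inference; Confident iterative learning; Ordinal mind changes; Determinacy; Reverse mathematics.

## 1 Introduction

In learning from text, a learner reads an enumeration of a language and has to settle on a name for it. An *iterative* learner sees only the current datum and its own last hypothesis, see [12]. A *confident* learner has to settle on every input, including those which enumerate no language of the class. The two demands interfere. An iterative learner can store a datum only by changing its mind, so confidence forces it to stop storing data, possibly before it knows which data matter.

Doskoč [8] introduced the combined criterion CI and showed that a class may have a confident learner and an iterative learner without being in CI. The main result of that paper, [8, Theorem 18], treats classes of finite sets which are decidable and closed under subsets. Such a class is in CI iff it has no infinite ascending chain. The necessity of this condition does not depend on the learner being computable. So the theorem says which of these classes can be learnt by any confident iterative learner at all. We ask the same question for arbitrary classes.

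For learners with full memory, such questions have comparatively simple answers. Identifiability is described by Angluin's tell-tale sets [2], and ordinal mind change bounds by the accumulation order, see Luo and Schulte [13]. Computable confident learners have constructive ordinal mind change bounds, see [1]. Beros [4] located the index sets of the standard effective criteria between $\Sigma^0_3$ and $\Sigma^0_5$. We will see that confident iterative learning lies far beyond all of these. The difficulty comes from the structure of the classes, as our learners may be arbitrary functions. The existence of a *computable* confident iterative learner is, by its definition, only a $\Pi^1_1$ property.

In **Section 2**, we characterize the learnable classes by a game, see Theorem 8. **Section 3** contains the main construction, which turns an arbitrary $\Sigma^0_3$ game into a class of finite sets, see Theorem 20. Of the hypotheses of Doskoč's theorem, only closure under subsets is given up. In **Section 4**, we obtain the exact complexity of learnability and the exact supremum of the mind change bounds, see Theorems 21 and 23. Here we use Welch's analysis of $\Sigma^0_3$ games [17]. Finally, in **Section 5**, we prove that the classification is equivalent to $\Sigma^0_3$ determinacy, see Theorem 26. For comparison, Hachtman [10] characterized the lightface form of this principle by models of monotone induction. Kołodziejczyk and Michalewski [11] showed that complementation of tree automata is equivalent to a weaker determinacy principle.

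We will use the following notation.

**Notation 1.** For a finite sequence $\sigma$, we write $|\sigma|$ for its length, $\mathrm{cnt}(\sigma)$ for the set of its entries, $\sigma|i$ for its prefix of length $i$, and $\sigma x$ for its extension by $x$. The empty sequence is $\varepsilon$, and $\preceq$, $\prec$ denote the prefix and proper prefix relations. A *tree* is a non-empty set of finite sequences closed under prefixes. It is *well-founded* if it has no infinite branch. Its *rank* is then $\mathrm{rk}(\varepsilon)$, where $\mathrm{rk}(\sigma)$ is the supremum of $\mathrm{rk}(\sigma x)+1$ over all $\sigma x$ in the tree.

A *class* is a countable collection of non-empty subsets of $\mathbb N$. A *text* for $A$ is an infinite sequence with range $A$. We use any hypothesis space $(H_p)_{p\in\mathbb N}$ in which every member of the class has infinitely many indices. For classes of c.e. sets, one may take $H_p=W_p$ as in [8].

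**Definition 2 (uCI).** A *learner* is an arbitrary function $M:\mathbb N^2\to\mathbb N$ together with an initial hypothesis $p_0$. On input $(d_n)_n$ it produces the hypotheses $p_{n+1}=M(p_n,d_n)$. It is *confident* if $(p_n)_n$ is eventually constant on every input. It *learns* $\mathcal C$ if, on every text for every $A\in\mathcal C$, it converges to some $p$ with $H_p=A$. We write $\mathcal C\in\mathrm{uCI}$, for *unrestricted* CI, if some confident learner learns $\mathcal C$.

For classes of c.e. sets, uCI is thus CI with an arbitrary oracle.

**Definition 3.** Let $T(M)$ be the tree of finite inputs on which $M$ changes its hypothesis at every step. Data causing no change can be deleted from an input, so $M$ is confident iff $T(M)$ is well-founded. For $\mathcal C\in\mathrm{uCI}$, let $\mathrm{mc}(\mathcal C)$ be the least rank of $T(M)$ over all confident learners $M$ of $\mathcal C$.

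This is the usual ordinal mind change bound, with no restriction to constructive ordinals. Leaving the initial hypothesis counts as a change.

## 2 Classifying Confident Iterative Classes

We first describe learners by the data they react to. This is related to the canny learners of Case and Moelius [6].

**Definition 4.** A tree $T$ of repetition-free sequences is *safe* for $\mathcal C$ if the following holds. For all $\sigma\in T$, all distinct $A,B\in\mathcal C$ with $\mathrm{cnt}(\sigma)\subseteq A\cap B$, and all $m\in\mathbb N$, there is $x\in A\cup B$ such that

$$\big(x>m\ \wedge\ \sigma x\in T\big)\quad\text{or}\quad\forall i\le|\sigma|:\ (\sigma|i)x\in T.\tag{1}$$

If $A$ and $B$ are finite, it suffices to consider $m=\max(A\cup B)$, and then only the second alternative is possible.

**Lemma 5.** *A class $\mathcal C$ is in* uCI *iff it has a well-founded safe tree. In that case, $\mathrm{mc}(\mathcal C)$ is the least rank of such a tree.*

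*Proof.* $\Leftarrow$: Let $T$ be well-founded and safe. Consider the machine with states $\sigma\in T$ and initial state $\varepsilon$. On datum $x$, it moves from $\sigma$ to $\sigma x$ if $\sigma x\in T$, and otherwise stays. Say that a set *ends in* $\sigma$ if the machine converges to $\sigma$ on some text for it.

Assume that distinct $A,B\in\mathcal C$ end in $\sigma$, and fix two texts witnessing this. Then $\mathrm{cnt}(\sigma)\subseteq A\cap B$. Let $m$ bound all data read in these texts until $\sigma$ is reached, and take $x$ as in (1). It occurs in one of the texts. Under the first alternative, it is read in state $\sigma$, and the machine leaves $\sigma$ for good, which is impossible. Under the second, it is read in some state $\sigma|i$, and the machine moves to $(\sigma|i)x$. Hence $x\in\mathrm{cnt}(\sigma)$, although $\sigma x\in T$ is repetition-free. This is a contradiction.

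So we can name the states by pairwise distinct hypotheses such that the name of $\sigma$ is an index of the member of $\mathcal C$ ending in $\sigma$, if there is one. This gives a learner $M$ of $\mathcal C$ with $T(M)=T$.

$\Rightarrow$: Let $M$ be a confident learner of $\mathcal C$. We define a tree $T$ together with words $w(\sigma)\in T(M)$ for $\sigma\in T$. Write $p(\sigma)$ for the hypothesis of $M$ after reading $w(\sigma)$. Start with $w(\varepsilon)=\varepsilon$. For $\sigma\in T$, put

$$\sigma x\in T\iff M(p(\sigma),x)\ne p(\sigma).$$

In this case, obtain $w(\sigma x)$ from $w(\sigma)x$ by appending, as long as possible, the least element of $\mathrm{cnt}(\sigma x)$ which changes the hypothesis. By confidence, this stops.

The word $w(\sigma)$ has the same content as $\sigma$, and no element of this content changes $p(\sigma)$. So the sequences in $T$ are repetition-free. As $w$ preserves $\prec$, the tree $T$ is well-founded, and its rank is at most that of $T(M)$.

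Assume that safety fails for $\sigma,A,B,m$. Then $X=\{x\in A\cup B:\sigma x\in T\}$ is finite, and each $x\in X$ leaves $p(\sigma|i_x)$ unchanged for some $i_x\le|\sigma|$. Let $D\in\{A,B\}$. The set $D\setminus X$ is non-empty, since it contains $\mathrm{cnt}(\sigma)$ and since $X=\emptyset$ if $\sigma=\varepsilon$. Insert each $x\in X\cap D$ into $w(\sigma)$ directly after the prefix $w(\sigma|i_x)$, and continue with a text for $D\setminus X$. On this text for $D$, the learner converges to $p(\sigma)$. Thus $A=H_{p(\sigma)}=B$, a contradiction. □

The last step of the proof moves data to a time at which the learner ignores them. The following game gives this ability to an adversary.

**Definition 6.** The game $\Gamma(\mathcal C)$ is played by *Adversary* and *Defender* on a finite sequence $\sigma$, the *record*, which is initially empty. A round has three steps.

1. Adversary plays a *challenge*, consisting of distinct $A,B\in\mathcal C$ with $\mathrm{cnt}(\sigma)\subseteq A\cap B$ and a number $m$.
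2. Defender answers with some $x\in(A\cup B)\setminus\mathrm{cnt}(\sigma)$.
3. Adversary chooses $i\le|\sigma|$, where $i=|\sigma|$ is required if $x>m$. The new record is $(\sigma|i)x$.

Adversary wins if the play is infinite and the lengths of the records tend to infinity. Otherwise Defender wins, in particular if no challenge is available.

A round which ends with a record of length $\ell$ preserves the first $\ell-1$ entries. So, if Adversary wins, the records converge to an infinite repetition-free sequence. Winning conditions of this kind were studied for pushdown games in [5].

**Example 7.** The class in [8, Example 10] consists of the sets with one odd element $2n+1$ and exactly $2n$ even elements. Given a record of even numbers, Adversary plays two such sets $A,B$ containing it and sharing their odd element, with $m=\max(A\cup B)$. The answer is appended to the record. If it was odd, Adversary repeats the challenge, receives an even answer, and lets it replace the odd entry. No even entry is ever removed, so Adversary wins.

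Defender may use the entire history of a play, whereas a safe tree refers only to the record. To remove this difference, we adapt the ancestor argument of Grädel and Walukiewicz [9, Theorem 3.2].

**Theorem 8 (Classification Theorem).** *A class $\mathcal C$ is in* uCI *iff Defender has a winning strategy in $\Gamma(\mathcal C)$.*

*Proof.* $\Rightarrow$: Take a well-founded safe tree $T$. By answering according to (1), Defender keeps the record in $T$. These answers are legal because $\sigma x$ is repetition-free. A win for Adversary would give an infinite branch of $T$.

$\Leftarrow$: Fix a winning strategy $\pi$. A *history* is a finite sequence of complete rounds following $\pi$. We code histories by numbers. Let $h$ be a history with final record $\sigma$. For $j\le|\sigma|$, let $h[j]$ be the longest initial part of $h$ whose final record has length $j$. Lengths grow by at most one per round. Hence $h[j]$ exists, all later records in $h$ are longer than $j$, and the final record of $h[j]$ is $\sigma|j$. Put

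$$s(h)=(h[1],\dots,h[|\sigma|]).$$

Then $s(h[j])=s(h)|j$. Moreover, if $h'$ extends $h$ by one round in which Adversary chooses $i$, then $s(h')|i=s(h)|i$.

If $\sigma$ is the final record of some history, let $S(\sigma)$ be the lexicographically least $s(h)$ among these histories. Define the tree

$$T=\{\sigma: S(\sigma)\text{ is defined and }S(\sigma|j)=S(\sigma)|j\text{ for all }j\le|\sigma|\}.$$

To see that $T$ is safe, let $\sigma\in T$, and take a history $h$ with final record $\sigma$ and $s(h)=S(\sigma)$. Let $x$ be the answer of $\pi$ to a challenge $A,B,m$ played after $h$. Let $i$ be any permitted choice, and let $h'$ be the resulting history, with final record $\sigma'=(\sigma|i)x$. Then

$$S(\sigma|i)\le_{\rm lex}S(\sigma')|i\le_{\rm lex}s(h')|i=S(\sigma)|i=S(\sigma|i).$$

The first inequality holds because $S(\sigma')|i$ is the $s$-value of a history with final record $\sigma|i$. So equality holds throughout. As $\sigma|i\in T$, we get $\sigma'\in T$, which proves (1).

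If $y$ were an infinite branch of $T$, there would be histories $h_1,h_2,\dots$ with $S(y|k)=(h_1,\dots,h_k)$ for all $k$. Then $h_j=h_k[j]$ for $j\le k$. The union of these histories is a play following $\pi$ in which all records after $h_j$ are longer than $j$. Adversary wins this play, a contradiction. Now apply Lemma 5. □

Writing $\sigma_n$ for the record after $n$ rounds, Defender wins an infinite play iff $\exists k\,\forall n\,\exists n'>n:|\sigma_{n'}|\le k$. This is a $\Sigma^0_3$ condition, and such games are determined by Davis's theorem [7].

**Corollary 9 (Dichotomy).** *For every class $\mathcal C$, either $\mathcal C\in\mathrm{uCI}$ or Adversary has a winning strategy in $\Gamma(\mathcal C)$, but not both.*

For classes of finite sets, there is also a formulation without games, which we will need in Section 5. It resembles Wright's finite elasticity [18].

**Definition 10.** A *selector* for $\mathcal C$ assigns to every pair of distinct $A,B\in\mathcal C$ an element $e(A,B)$ of their symmetric difference. An infinite sequence of such pairs $(A_j,B_j)$ is *bad* if $e(A_i,B_i)\in A_j\cap B_j$ whenever $i<j$.

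For instance, the consecutive pairs of an infinite ascending chain are bad for every selector.

**Lemma 11.** *A class of finite sets is in* uCI *iff it has a selector without bad sequences.*

*Proof.* $\Leftarrow$: Let $T$ consist of the sequences $(x_0,\dots,x_{n-1})$ in which each $x_j$ equals $e(A,B)$ for some pair with $x_0,\dots,x_{j-1}\in A\cap B$. These sequences are repetition-free, and $x=e(A,B)$ witnesses (1). An infinite branch would give a bad sequence. So Lemma 5 applies.

$\Rightarrow$: Let $T$ be well-founded and safe. Given $A,B$, start with $\varepsilon$ and append, as long as possible, the least element of $A\cap B$ which keeps the sequence in $T$. Call the result $\sigma(A,B)$. Let $e(A,B)$ be the least $x\in A\cup B$ satisfying the second alternative of (1) at this node. As the construction stopped, $x\notin A\cap B$.

Assume that $(A_j,B_j)_j$ is bad. Call $\rho$ *frequent* if $\rho\preceq\sigma(A_j,B_j)$ for infinitely many $j$. Let $\rho$ be frequent, choose $i$ with $\rho\preceq\sigma(A_i,B_i)$, and put $x=e(A_i,B_i)$. Then $\rho x\in T$, and $x\in A_j\cap B_j$ for all $j>i$. So every construction with $j>i$ which reaches $\rho$ continues with a number $\le x$. Hence some $\rho y$ is frequent. Starting from $\varepsilon$, we obtain an infinite branch of $T$, a contradiction. □

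## 3 Games as Learning Problems

The game $\Gamma(\mathcal C)$ looks rather special. Every challenge available at a record is also available at all of its subsequences. So Adversary can always act as though Defender had given additional answers of Adversary's choosing. We will show that, in spite of this, such games express all $\Sigma^0_3$ games. We start from a standard normal form.

**Definition 12.** In each round of a *colouring game*, the player *High* plays $a\in\mathbb N$, and then *Low* plays $b\in\{0,1\}$. A *position* is a finite sequence of pairs $(a,b)$. A *colouring* $c$ assigns a natural number to every non-empty position. In the game $G_c$, High wins the infinite play $z$ iff $c(z|n)\to\infty$.

**Lemma 13.** *Let $Z\subseteq\mathbb N^{\mathbb N}$ be $\Sigma^0_3$, possibly in a set parameter, and consider the game on $\mathbb N$ with payoff $Z$ for player* I. *There is a colouring $c$, uniformly computable from the definition of $Z$ and its parameter, such that*

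1. *Low has a winning strategy in $G_c$ iff player* I *has one,*
2. *if High has a winning strategy in $G_c$, then player* II *has one.*

For the proof, see Appendix.

**Notation 14.** For non-empty positions $r,q$, we write $r\lhd q$ if $r\prec q$ and $c(r)<c(u)$ for all $u$ with $r\prec u\preceq q$.

**Lemma 15.** *High wins a play $z$ iff it has prefixes $r_0\lhd r_1\lhd\cdots$.*

*Proof.* Given such a chain, all prefixes beyond $r_j$ have colour greater than $c(r_j)\ge j$. Conversely, let the colours tend to infinity. Take for $r_0$ the longest non-empty prefix of least colour, and for $r_{j+1}$ the longest prefix of least colour among those beyond $r_j$. □

Now we define the class. As in [8, Example 10], each set has one odd element, which may arrive too late to be useful.

**Definition 16.** A *tagged position* is a finite sequence of triples $(t,a,b)\in\mathbb N^2\times\{0,1\}$. Its colour is that of the position obtained by deleting the tags $t$. The relation $\lhd$ is defined on tagged positions as in Notation 14. A set $P$ of non-empty tagged positions is *orderly* if $r\prec q$ implies $r\lhd q$ for all $r,q\in P$.

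A *test* is a pair $s=(P,\alpha)$, where $P$ is finite and orderly, $\alpha:P\cup\{\varepsilon\}\to\mathbb N^2$, and the set

$$E_s=\{p^\frown(t,a,b):\ p\in P\cup\{\varepsilon\},\ \alpha(p)=(t,a),\ b\in\{0,1\}\}$$

is disjoint from $P$. We code non-empty tagged positions effectively by even numbers, and each test $s$ by an odd number $m_s$, its *marker*. Put

$$A_s=\{m_s\}\cup P,\qquad B_s=\{m_s\}\cup P\cup E_s,\qquad \mathcal C_c=\{A_s,B_s: s\text{ is a test}\}.$$

So a test makes a move for High at several positions at once, and $E_s$ lists the possible replies.

**Remark 17.** Let $c$ be computable. Then $\mathcal C_c$ is a decidable class of finite sets, as one can decode the marker of a given set and compare the set with $A_s$ and $B_s$. Like every class of finite sets, it has a computable iterative learner. With full memory, it has a computable confident learner making at most two changes. This learner waits for the first marker $m_s$, conjectures $A_s$, and switches permanently to $B_s$ once the data seen so far meet $E_s$. Furthermore, $\mathcal C_c$ is the union of the classes $\{A_s\}_s$ and $\{B_s\}_s$, each of which is in CI by waiting for the marker.

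**Lemma 18.** *If Low has a winning strategy in $G_c$, then Defender has one in $\Gamma(\mathcal C_c)$. If Adversary has a winning strategy in $\Gamma(\mathcal C_c)$, then High has one in $G_c$.*

*Proof.* We describe a procedure for Defender which runs a play of $G_c$ on the side. It keeps a tagged position $p$, initially $\varepsilon$, and treats a challenge as follows.

1. If the two sets have different markers, answer with the marker of the first set.
2. If they are $A_s,B_s$ in some order, with $s=(P,\alpha)$ and $p\in P\cup\{\varepsilon\}$, let $\alpha(p)=(t,a)$. Play $a$ for High and obtain Low's reply $b$. Replace $p$ by $p^\frown(t,a,b)$, and answer with the new $p$.
3. If they are $A_s,B_s$ in some order and $p\in E_s$, answer with $p$.

Each answer lies in exactly one of the two sets, so it is legal. Case 1 cannot occur when the record contains a marker. In particular, it never occurs twice in a row.

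We check that the cases are exhaustive. Consider a challenge with sets $A_s,B_s$, and suppose $p\ne\varepsilon$. If the previous round was in case 2 or 3, then $p$ is the last entry of the record, so $p\in P$. Otherwise, the previous round was in case 1, and its answer was $m_s$. The round before it was in case 2 or 3, and made $p$ the last entry. So $p$ belonged to the first set of the previous challenge. That set is $A_s$ or $B_s$, and hence $p\in P\cup E_s$.

We claim that *if Adversary wins a play against this procedure, then case 2 occurs infinitely often and High wins the side play.* Indeed, the records converge to an infinite repetition-free sequence $y$. As cases 2 and 3 together occur infinitely often, the content of every finite prefix of $y$ lies in some $A_s$. So at most one entry of $y$ is a marker, and the other entries form an infinite orderly set. They are values of $p$, which changes only by extension in case 2. They therefore form an infinite $\lhd$-chain along the side play. Lemma 15 proves the claim.

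If the replies $b$ come from a winning strategy of Low, the claim shows that the procedure wins for Defender. If Adversary has a winning strategy, High runs the procedure against it and uses the actual replies of Low. By the claim, this always produces a next move, and High wins. □

The converse is the central step. A learner need not reply at the current position of any one play. It may abandon that position and reply at another one in the test. We therefore let it explore many plays, and use its own tree to measure the progress on all of them. Passing to an auxiliary game with labels from a well-order is a familiar device in determinacy proofs.

**Lemma 19.** *If $\mathcal C_c\in\mathrm{uCI}$, then Low has a winning strategy in $G_c$.*

*Proof.* Let $T$ be well-founded and safe for $\mathcal C_c$. Its Kleene–Brouwer order $<_{\rm KB}$ is a well-order in which proper extensions are smaller. Consider the *labelled game*, in which Low additionally attaches a label from $T$ to the position reached in each round. High wins if the play has prefixes $r\lhd q$ such that the label of $q$ is not $<_{\rm KB}$ that of $r$. Otherwise Low wins.

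This game is open for High, hence determined. By Lemma 15, a winning strategy of Low in it also wins $G_c$. So assume, towards a contradiction, that High has a winning strategy $\tau$.

We construct tagged positions $q_1,q_2,\dots$ and nodes $\sigma_0=\varepsilon,\sigma_1,\dots$ of $T$. The last tag of $q_n$ will be $n$, and $\sigma_n$ will be a prefix of $\sigma_{n-1}$ followed by $q_n$. Consequently, every entry of $\sigma_n$ is some $q_k$ with $k\le n$, and the prefix of $\sigma_n$ ending in this entry is $\sigma_k$. We give $q_n$ the label $\sigma_n$ and maintain the following.

- (a) Every non-empty prefix of $q_n$ is among $q_1,\dots,q_n$. With these labels attached and its tags deleted, $q_n$ is a position of the labelled game which follows $\tau$.
- (b) The set $\mathrm{cnt}(\sigma_n)$ is orderly.
- (c) If $q$ is an entry of $\sigma_n$ and $r\lhd q$, then $r$ is an earlier entry of $\sigma_n$.

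*Choosing $q_{n+1}$.* Let $P=\mathrm{cnt}(\sigma_n)$. For $p\in P\cup\{\varepsilon\}$, let $a_p$ be the move of $\tau$ at the labelled position belonging to $p$, and put $\alpha(p)=(n+1,a_p)$. No member of $P$ contains the tag $n+1$, so $s=(P,\alpha)$ is a test. Safety at $\sigma_n$, applied to $A_s,B_s$ and $m=\max B_s$, gives $x\in B_s\setminus P$ with

$$\forall i\le|\sigma_n|:\ (\sigma_n|i)x\in T.\tag{2}$$

If $x=m_s$, we apply safety once more at $\sigma_nm_s\in T$, whose content is $A_s$. This gives an element of $E_s$ satisfying (2). In either case, some $q=p^\frown(n+1,a_p,b)\in E_s$ satisfies (2). Put $q_{n+1}=q$.

*Choosing $\sigma_{n+1}$.* Call an entry $r'$ of $\sigma_n$ *cancelled* if $r'\prec q$ but not $r'\lhd q$. Such an entry is a prefix of $p$. By (b), either $r'=p$ or $r'\lhd p$. So $r'\lhd q$ can fail only at $q$ itself, that is,

$$c(q)\le c(r').\tag{3}$$

Let $i$ be the number of entries before the first cancelled one, or $i=|\sigma_n|$ if none is cancelled. Put $\sigma_{n+1}=(\sigma_n|i)q$. This node is in $T$ by (2).

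*The invariants.* Property (a) follows from the choice of $a_p$. Property (b) holds because no cancelled entry remains and because $q$, having a new tag, is a prefix of no earlier entry. In (c), only the new entry needs checking. Let $r\lhd q$. Then $r=p$ or $r\lhd p$, so $r$ is an entry of $\sigma_n$. Let $r'$ be any cancelled entry. By (3), we have $c(r)<c(q)\le c(r')$. Thus $r$ and $r'$ are distinct prefixes of $p$. By (b) they are $\lhd$-comparable, and their colours force $r\lhd r'$. By (c), the entry $r$ precedes $r'$. So $r$ precedes all cancelled entries and remains in $\sigma_{n+1}$.

*The contradiction.* If $r\lhd q_n$, then by (c) we have $r=q_k$ with $\sigma_k\prec\sigma_n$. Hence $\sigma_n<_{\rm KB}\sigma_k$. So High's winning condition is not met within any $q_n$.

As $T$ is well-founded, the lengths $|\sigma_n|$ do not tend to infinity. Let $\ell\ge1$ be their limit inferior. Let $n_0<n_1<\cdots$ list the stages with $|\sigma_n|=\ell$, from a point after which all lengths are at least $\ell$. From stage $n_j$ on, the $\ell$-th entry is $q_{n_j}$, until it becomes the first cancelled entry at stage $n_{j+1}$. In particular, $q_{n_j}\prec q_{n_{j+1}}$. The union of these positions is an infinite labelled play which follows $\tau$ and which High does not win. This is a contradiction. □

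Together with Theorem 8, the last two lemmas give the following.

**Theorem 20.** *For every colouring $c$, we have $\mathcal C_c\in\mathrm{uCI}$ iff Low has a winning strategy in $G_c$.*

## 4 Complexity and Mind Changes

A set $X\subseteq\mathbb N$ is in $\Game\Sigma^0_3$ if there is a lightface $\Sigma^0_3$ set $Z\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ such that $n\in X$ iff player I has a winning strategy for the payoff $\{z:(n,z)\in Z\}$. We index the uniformly c.e. classes by $\mathcal W_e=\{W_i:i\in W_e\}\setminus\{\emptyset\}$.

**Theorem 21.** *The set $\{e:\mathcal W_e\in\mathrm{uCI}\}$ is many-one complete for $\Game\Sigma^0_3$. Hardness holds already for decidable classes of finite sets with all the properties in Remark 17.*

*Proof.* The game $\Gamma(\mathcal W_e)$ can be presented, uniformly in $e$, as a game on numbers with a lightface $\Sigma^0_3$ payoff for Defender, see Appendix. So Theorem 8 gives the upper bound. For $X\in\Game\Sigma^0_3$, Lemma 13 and Theorem 20 give uniformly computable colourings $c_n$ with $n\in X\Leftrightarrow\mathcal C_{c_n}\in\mathrm{uCI}$. An index of $\mathcal C_{c_n}$ can be computed from $n$. □

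Next, we determine how many mind changes are needed. Let $\mathsf L_\alpha$ denote the levels of the constructible hierarchy, and let $\eta_0$ be the closure ordinal of monotone $\Game\Sigma^0_3$ operators on $\mathbb N$. We use the following results from [17, Section 2], see in particular Theorems 2.7 and 2.17 and Corollary 2.18 there.

**Theorem 22 (Welch).**

1. *$\mathsf L_{\eta_0}\prec_{\Sigma_1}\mathsf L_\beta$ for some $\beta>\eta_0$. In particular, $\eta_0$ is a limit of admissible ordinals.*
2. *If player* I *wins a game with a lightface $\Sigma^0_3$ payoff, then some winning strategy lies in $\mathsf L_{\eta_0}$.*
3. *Every subset of $\mathbb N$ in $\mathsf L_{\eta_0}$ is in $\Game\Sigma^0_3$.*

As $\Game\Sigma^0_3$ has a universal set, it is not closed under complements. By item 3, no complete set therefore lies in $\mathsf L_{\eta_0}$. By item 1, all $\Pi^1_1$ sets do lie there. So no Boolean combination of $\Pi^1_1$ conditions characterizes uCI on decidable classes of finite sets. The absence of infinite ascending chains is one such condition.

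We also use the standard fact that a well-founded tree in an admissible set has its rank function in that set, see [3].

**Theorem 23.** *Every uniformly c.e. class $\mathcal C\in\mathrm{uCI}$ has a confident learner in $\mathsf L_{\eta_0}$ and satisfies $\mathrm{mc}(\mathcal C)<\eta_0$. Moreover,*

$$\sup\{\mathrm{mc}(\mathcal C_c): c\text{ is computable and }\mathcal C_c\in\mathrm{uCI}\}=\eta_0.$$

*Proof.* By Theorems 8 and 22, Defender wins the number version of $\Gamma(\mathcal C)$ with a strategy in $\mathsf L_{\eta_0}$. The learner $M$ obtained in Section 2 is arithmetical in this strategy, see Appendix. So $M$ and $T(M)$ lie in $\mathsf L_\gamma$ for some admissible $\gamma<\eta_0$, and the rank of $T(M)$ is below $\gamma$.

Now assume that the supremum is some $\alpha<\eta_0$. Take uniformly computable colourings $c_n$ such that $X=\{n:\mathcal C_{c_n}\in\mathrm{uCI}\}$ is $\Game\Sigma^0_3$-complete. By Lemma 5, we have $n\in X$ iff there is a function

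$$f:\mathbb N^{<\omega}\to(\alpha+1)\cup\{\bot\}$$

such that $\{\sigma:f(\sigma)\ne\bot\}$ is a safe tree for $\mathcal C_{c_n}$ along which $f$ strictly decreases. The members of $\mathcal C_{c_n}$ are finite. So this requirement is a list of conditions, uniformly computable in $n$, each of which involves only finitely many values of $f$.

Enumerate $\mathbb N^{<\omega}$ computably. Let $U_n$ be the tree of finite initial assignments of values which violate no condition whose arguments have all been assigned. Then $n\in X$ iff $U_n$ has an infinite branch. Choose an admissible $\gamma$ with $\max(\alpha,\omega)<\gamma<\eta_0$. The sequence $(U_n)_n$ lies in $\mathsf L_\gamma$, and $U_n$ is well-founded iff it has a rank function in $\mathsf L_\gamma$. Thus $X$ is definable over $\mathsf L_\gamma$. It follows that $X\in\mathsf L_{\eta_0}$, a contradiction. □

By Remark 17, iterative memory can thus raise a bound of two mind changes beyond any ordinal below $\eta_0$, in particular beyond all constructive ordinals. We also obtain a lower bound on oracles which matches the first part of the theorem.

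**Corollary 24.** *For every $Y\subseteq\mathbb N$ in $\mathsf L_{\eta_0}$, some decidable class of finite sets is in* uCI *but has no confident iterative learner hyperarithmetical in $Y$.*

*Proof.* Choose an admissible $\gamma$ with $\omega<\gamma<\eta_0$ and $Y\in\mathsf L_\gamma$. Every confident learner $M$ hyperarithmetical in $Y$ lies in $\mathsf L_\gamma$, so $T(M)$ has rank below $\gamma$. Take a computable $c$ with $\mathcal C_c\in\mathrm{uCI}$ and $\mathrm{mc}(\mathcal C_c)\ge\gamma$. □

## 5 Strength of the Classification

We derived Corollary 9 from $\Sigma^0_3$ determinacy. We will now show that no weaker principle suffices. For subsystems of second order arithmetic, see [15]. By $\Sigma^0_3$-Det we mean determinacy of all $\Sigma^0_3$ games on $\mathbb N$, with set parameters. A class is given as a sequence $(C_i)_i$, with the hypotheses $H_{\langle i,j\rangle}=C_i$.

Let D state that every class is in uCI or admits a winning strategy for Adversary. Let $\mathrm D_{\rm fin}$ be its restriction to sequences of codes of finite sets. The arguments of Sections 2 and 3 can be carried out in $\mathsf{ACA}_0$, apart from the statements on ranks and the appeals to determinacy, see Appendix. Lemma 19 uses open determinacy, so we have to obtain this first.

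**Lemma 25.** *Over $\mathsf{ACA}_0$, the statement $\mathrm D_{\rm fin}$ implies open determinacy.*

*Proof.* Open determinacy follows from $\mathsf{ATR}_0$, which is equivalent to $\Sigma^1_1$ separation, see [15, Sections V.5 and V.8]. So let $U^0_n,U^1_n$ be trees such that, for each $n$, at most one of them has an infinite branch. We need a set $Y$ which contains $n$ if $U^0_n$ has an infinite branch and omits $n$ if $U^1_n$ has one.

For each $s=(n,u,v)$ with $u\in U^0_n$, $v\in U^1_n$ and $|u|=|v|$, take a distinct odd marker $m_s$. Coding the other elements by even numbers, put

$$A_s=\{m_s\}\cup\{(n,0,u'):u'\prec u\}\cup\{(n,1,v'):v'\prec v\},$$
$$B_s=A_s\cup\{(n,0,u),(n,1,v)\}.$$

Let $\mathcal C$ be the class of these sets, and assume that Adversary has a winning strategy. Let $n$ be the parameter of the first set in its first challenge, and fix $i$ such that $U^i_n$ is well-founded. If the markers in a challenge differ, Defender answers with the marker of the first set. Otherwise, Defender answers with the element $(n,i,w)$ of $B_s\setminus A_s$. Every answer is in the record at the next challenge, so the parameter remains $n$. The records converge to an infinite repetition-free sequence, any two of whose entries lie in a common member of $\mathcal C$. So at most one entry is a marker, and the others give infinitely many pairwise comparable nodes of $U^i_n$. This is a contradiction.

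By $\mathrm D_{\rm fin}$ and Lemma 11, the class has a selector $e$ without bad sequences. Call $k$ *full for $n$* if, for every $u\in U^0_n$ of length $k$, there is some $s=(n,u,v)$ with $e(A_s,B_s)=(n,0,u)$. By arithmetical comprehension, let $Y$ be the set of $n$ for which only finitely many $k$ are full.

Let $f$ be an infinite branch of $U^0_n$. For every full $k$, some pair with $s=(n,f|k,v)$ has the selected element $(n,0,f|k)$. Infinitely many full $k$ would give a bad sequence. So $n\in Y$.

Let $g$ be an infinite branch of $U^1_n$. If $u$ witnesses that $k$ is not full, then the pair with $s=(n,u,g|k)$ has the selected element $(n,1,g|k)$. Infinitely many such $k$ would again give a bad sequence. So $n\notin Y$. □

**Theorem 26.** *Over $\mathsf{ACA}_0$, the statements $\Sigma^0_3\text{-}\mathrm{Det}$, $\mathrm D$ and $\mathrm D_{\rm fin}$ are equivalent.*

*Proof.* Assume $\Sigma^0_3$-Det. The set of legal finite plays of $\Gamma(\mathcal C)$ exists by arithmetical comprehension, and Defender's payoff is $\Sigma^0_3$ in this parameter. So the game is determined, and Theorem 8 gives D. Clearly, D implies $\mathrm D_{\rm fin}$.

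Assume $\mathrm D_{\rm fin}$. Given a $\Sigma^0_3$ game, take $c$ from Lemma 13 and consider $\mathcal C_c$. If $\mathcal C_c\in\mathrm{uCI}$, then Low wins $G_c$ by Lemma 19, which is available by Lemma 25. Otherwise, Adversary wins $\Gamma(\mathcal C_c)$, and High wins $G_c$ by Lemma 18. In both cases, Lemma 13 shows that the given game is determined. □

It is known that $\Sigma^0_3$-Det is provable in $\Pi^1_3\text{-}\mathsf{CA}_0$ but not in $\Delta^1_3\text{-}\mathsf{CA}_0$, see Welch [16] and Montalbán and Shore [14].

**Corollary 27.** *The dichotomy for confident iterative learning is provable in $\Pi^1_3\text{-}\mathsf{CA}_0$. It is not provable in $\Delta^1_3\text{-}\mathsf{CA}_0$, even for classes of finite sets.*

## Appendix

**Addition (for Lemma 13).** If Low's bits are $0^{n_0}10^{n_1}1\cdots$, we read $n_0,n_1,\dots$ as the moves of player I. The numbers which High plays in the rounds directly following a $1$ are read as the replies of player II. Let $Z'$ be the set of plays with infinitely many ones whose decoding lies in $Z$. This set is $\Sigma^0_3$, uniformly in the definition of $Z$.

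A winning strategy for I lets Low play into $Z'$ by writing its moves in unary. Conversely, a strategy which keeps Low in $Z'$ always completes its numbers. Setting the unread moves of High to $0$ turns it into a winning strategy for I. Finally, II can use a strategy of High which avoids $Z'$ by feeding it the moves of I in unary. The resulting play has infinitely many ones, so its decoding avoids $Z$.

It remains to find $c$ such that Low wins exactly the plays in $Z'$. Write

$$z\in Z'\iff\exists k\,\forall u\,\exists v:R(k,u,z|v),$$

with $R$ computable in the parameter. For a position $\rho$, let $N_k(\rho)$ be the largest $u\le|\rho|$ such that every $u'<u$ satisfies $R(k,u',\rho')$ for some $\rho'\preceq\rho$. Along a play $z$, each $N_k$ is non-decreasing, and $z\in Z'$ iff some $N_k$ is unbounded.

Let $c(\rho)$ be the least $k<|\rho|$ such that $N_k$ increased in the last round of $\rho$, and let $c(\rho)=|\rho|$ if there is none. If $N_k$ is unbounded, then colours $\le k$ occur infinitely often. If all $N_k$ are bounded, then each colour occurs only finitely often, so the colours tend to infinity.

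**Addition (for Theorem 21).** In the number version of $\Gamma(\mathcal W_e)$, Adversary names the two sets by indices $j,k$ and adds numbers $y,t$. After $t$ steps of enumeration, it must be visible that $j,k\in W_e$, that $W_j$ and $W_k$ are non-empty and contain $\mathrm{cnt}(\sigma)$, and that $y$ lies in a specified one of them. The challenge is *false* if $y$ also lies in the other. Defender accompanies each answer by a stage at which it has appeared in $W_j\cup W_k$. All rules are then decidable, and being false is a $\Sigma^0_1$ property. Defender wins iff one of the following holds.

1. Adversary breaks a rule or makes a false challenge before Defender has broken a rule.
2. No rule is ever broken, and $\exists \ell\,\forall n\,\exists n'>n:|\sigma_{n'}|\le\ell$.

This payoff is $\Sigma^0_3$, uniformly in $e$. A dummy first move makes Defender player I. Winning strategies for Defender translate arithmetically between the two versions by supplying the least valid witnesses, or by discarding witnesses.

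**Addition (for Theorems 23 and 26).** We check that the constructions are arithmetical. Members of a class are always given by indices.

In Lemma 5, a set $D$ ends in $\sigma$ iff two conditions hold. First, some $x\in D$ has $\sigma x\notin T$. Secondly, some finite word over $D$ leads to $\sigma$ and contains every $x\in D$ with $\sigma x\in T$. Both conditions are arithmetical. So the states can be named by always taking the least unused index from an effectively given infinite list of indices for the required set. The converse construction is computable in $M$.

In Theorem 8, the function $S$ and the tree $T$ are arithmetical in the class and $\pi$. Lexicographically least tuples exist by arithmetical induction on their length. In Lemma 11, the set of frequent nodes is arithmetical, and least frequent successors give the branch.

The remaining constructions use only simulations of given strategies, least witnesses and pointwise limits. Their inductions concern arithmetical statements. Finally, $\mathsf{ACA}_0$ proves that the Kleene–Brouwer order of a well-founded tree is a well-order, see [15, Section V.1]. Thus $\mathsf{ACA}_0$ proves the equivalence in Lemma 5, Theorem 8, and Lemmas 11, 13, 15 and 18. Together with open determinacy, it proves Lemma 19.
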